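# The Audited Perceptron: Strategic Learning with General Unknown Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Strategic Perceptron learns a large-margin linear classifier from agents who alter their features in order to be accepted. Its analysis needs the cost of manipulation to be a norm whose shape the learner knows. We show that neither a norm nor knowledge of the cost is needed. Suppose all agents pay the same cost $c(x-z)$ for moving from $z$ to $x$, their range is bounded, and a shorter move in a given direction is strictly cheaper than a longer one. The cost may be asymmetric, nonconvex and discontinuous. We give an efficient randomized algorithm that is told nothing else about $c$. Its expected number of mistakes is polynomial in the dimension and the inverse margin, and independent of the length of the sequence. The bound extends to inseparable data, and it is dimension-free for norms and for separable convex costs. Exponentially many mistakes are unavoidable if the learner is deterministic, if the agents have two different costs, or if "strictly" is dropped.

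## 1 Introduction

People who are judged by a classifier adapt to it, and *strategic classification* [8, 12] studies how to learn in spite of this. A loan applicant, for instance, can move a balance, open an account or pay for credit counseling. The costs of such actions rarely form a norm. Some carry a fixed fee, some become harder with use, and some get cheaper in combination. An applicant who narrowly misses the bar may therefore do something quite different from one who misses it by a lot. The lender sees only the final application.

Ahmadi, Beyhaghi, Blum and Naggita [1] asked whether the Perceptron's guarantee survives manipulation. Agents arrive in an arbitrary order, their true positions are separable with a margin, and each best responds to the current classifier. They obtained mistake bounds for Euclidean costs of unknown scale and for known weighted $\ell_1$ costs. In both cases the learner knows the direction in which an agent has moved, so it can push the reported point back before updating.

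For a general cost there is no single direction. As an agent's distance from the boundary varies, its best move follows an unknown curve that may bend and jump, and the report does not show which point of the curve was used. The learner can see true positions by occasionally rejecting everyone, but exploration of this kind has a price that grows with the length of the sequence. It can also try all halfspaces in a fine net, at the price of exponentially many mistakes. We know of no better horizon-free bound for general costs in earlier work, even when the cost is given to the learner.

**Our Techniques and Results.** Let $d$ be the dimension, $\gamma$ the margin, and $R$ a bound on the length of true positions and of affordable moves. We obtain $\mathrm{poly}(d,R/\gamma)$ expected mistakes by combining three ideas.

First, after a small random perturbation of the weight vector, the curve of best moves is approximated by polynomially many points. This holds for every cost in our class.

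Second, these points can be learned from whichever agents happen to arrive, by rejecting only a randomly placed slab and varying its width.

Third, a list of possible moves is enough, although it never tells us which move was made. For each listed move we train an *auditor*, a Perceptron that assumes wrongly accepted agents used that move. An agent rejected by an auditor gains nothing by moving, and so shows its true position. Most auditors are trained on false assumptions. A priority rule nevertheless ensures that misclassified agents can evade all of them only polynomially many times.

Our contributions are as follows.

- We give one efficient algorithm with $\mathrm{poly}(d,R/\gamma)\cdot(1+\mathrm{OPT})$ expected mistakes for every admissible unknown cost, where $\mathrm{OPT}$ counts the margin violations of the best linear separator of the *unmanipulated* data (Theorem 2 and Section 7). The degree of the polynomial is large, and we have not optimized it.
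- The dependence on $d$ disappears for unknown separable convex costs and unknown norms (Corollary 1). This includes the unknown weighted $\ell_1$ costs asked about in [1].
- Randomization, a common cost and strict monotonicity are each necessary. Without any one of them, $2^{\Omega(d)}$ mistakes can be forced at constant margin (Theorem 3).

**Related Work.** Closest to this paper are [1] and the work of Shen, Ho-Nguyen, Giang-Tran and Kılınç-Karzan [18], who extend the surrogate-point method to other known norms under additional conditions. Balcan and Beyhaghi [4] handle label noise and an unknown Euclidean radius under distributional assumptions. Dong et al. [11] and Chen, Liu and Podimata [9] study regret in related linear models. Rosenfeld and Rosenfeld [16] consider an uncertain norm when only one classifier can be deployed.

Another line of work describes manipulation by a graph. Ahmadi, Blum and Yang [2] study the model of randomization that we use, and they explore with a constant classifier. Hutton, Melrod and Shao [14] sharpen the randomized bounds. Unknown graphs from a given family are treated in [3, 10]. The horizon-free bounds in these papers grow with the degree of the graph or the size of the hypothesis class. Shao, Blum and Montasser [17] show that unknown personalized manipulation is hard for general classes. The adversary in Theorem 3(b) punishes exploration in the manner of [14, 17].

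Our priority rule adapts the level-based algorithm for decision lists and nested differences [7, 13]. The idea that perturbing a linear objective simplifies a parametric optimization problem comes from smoothed analysis [6, 19].

**Organization of the Paper.** Section 2 sets up the model. Section 3 analyzes the curve of best moves, and Section 4 learns it. Section 5 contains the main algorithm. Sections 6 and 7 cover special costs and separators with an offset. Section 8 proves the lower bounds, and Section 9 lists open problems.

## 2 Model and Preliminaries

### 2.1 Model

We write $|\cdot|$ for the Euclidean norm. An agent has a true position $z\in\mathbb R^d$ with $|z|\le R$ and a label $y\in\{\pm1\}$. Acceptance is worth $1$, and reporting $x$ costs $c(x-z)$.

**Definition 1 (admissible cost).** A lower semicontinuous function $c:\mathbb R^d\to[0,\infty]$ with $c(0)=0$ is *admissible* if the set $K=\{v:c(v)\le1\}$ lies in the ball of radius $R$ and
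$$c(\theta v)<c(v)\qquad\text{for all } v\in K\setminus\{0\},\ 0\le\theta<1. \tag{1}$$

Subject to the bound on $K$, examples include norms, closed convex costs that vanish only at $0$, and nonconvex costs such as $\sum_i\sqrt{|v_i|}$. One may add a fixed fee for each altered feature, or make some features immutable.

A classifier is a closed set $P$ of accepted points. Each round proceeds as follows.

1. An adversary who knows the past chooses an agent $(z,y)$.
2. The learner draws a classifier $P$ with fresh randomness and announces it.
3. If $P$ meets $z+K$, the agent reports a cheapest point $x\in P$, with ties broken arbitrarily, and is *accepted*. Otherwise it reports $x=z$ and is *rejected*.
4. The learner sees $x$ and $y$. It makes a mistake if it accepted a negative agent or rejected a positive one.

The learner knows $d$, $R$ and a margin parameter $\gamma\le R$, but not $c$. As in [1], reports and arithmetic are exact.

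An agent *violates* a unit vector $u$ if $y\,u\cdot z<\gamma$. Let $\mathrm{OPT}$ be the minimum over $u$ of the number of violating agents in the sequence. Until Section 8 we rescale so that $R=1$, and we put
$$Q=\lceil30/\gamma\rceil,\qquad\delta=1/Q.$$

The set $K$ is compact. Define the *reach* $h(w)=\max_{v\in K}w\cdot v$, which lies in $[0,|w|]$.

**Observation 1.** Rejected agents report their true positions. The halfspace $\{x:w\cdot x\ge b\}$ accepts an agent at $z$ exactly when $w\cdot z\ge b-h(w)$.

We call $\tau=b-w\cdot z$ the agent's *depth*. For $0<\tau\le h(w)$, a *response at depth $\tau$* is a minimizer of $c(v)$ subject to $w\cdot v\ge\tau$, and $C_w(\tau)$ denotes its cost. For $\tau>h(w)$ we set $C_w(\tau)=\infty$.

**Lemma 1.** A response $v$ at depth $\tau$ satisfies $w\cdot v=\tau$ and maximizes $w\cdot v'$ over $\{v':c(v')\le c(v)\}$. The function $C_w$ is strictly increasing on $(0,h(w)]$.

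*Proof.* If $w\cdot v'>\tau$ and $c(v')\le C_w(\tau)$, then by (1) a shorter multiple of $v'$ meets the constraint at cost below $C_w(\tau)$. This is impossible. So $w\cdot v'>\tau$ implies $c(v')>C_w(\tau)$, which gives all three claims. ∎

### 2.2 The Perceptron Update

Let $\Pi$ be the projection onto the unit ball. To *update* a vector $a$ with $g$ means to replace it by $\Pi(a+\delta g)$. The update is *valid* for a unit vector $u$ if
$$|g|\le3,\qquad a\cdot g\le11\delta,\qquad u\cdot g\ge\gamma-11\delta.$$
We need the following form of the classical Perceptron bound [15].

**Lemma 2.** Start from $a=0$. Suppose all updates are valid for $u$, except for at most $V$ updates that have $|g|\le1$. Then there are fewer than $Q^2+QV$ updates.

*Proof.* An update changes $|a-u|^2$ by at most $-2\delta(u-a)\cdot g+\delta^2|g|^2$. For a valid update this is at most $-2\delta(\gamma-22\delta)+9\delta^2\le-7\delta^2$. For an exceptional one it is at most $5\delta$. Initially $|a-u|^2=1$, so there are at most $(Q^2+5QV)/7+V<Q^2+QV$ updates. ∎

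### 2.3 Failure of Surrogate Points

The method of [1] replaces a wrongly accepted report by a surrogate that is negative for the target but not for the current weight vector. For general costs no choice of surrogate is safe, even if the cost is known.

**Example 1.** Let $\psi$ be $\frac12$-Lipschitz with $\psi(0)=0$, $\psi(0.6)=0.1$ and $\psi(1)=-0.1$. In the plane, let $\{c\le r\}$ be the disc of radius $r$ around $(0,\psi(r))$. This cost is admissible with $R=2$. For $w=(1,0)$, the response at depth $\tau$ is $(\tau,\psi(\tau))$.

Suppose the learner deploys $\{x:x_1\ge1\}$ and a negative agent reports $(1,0)$. The agent may have come from $(0.4,-0.1)$, which is negative for the target $(1,5)$. It may also have come from $(0,0.1)$, which is negative for the target $(1,-5)$. Every point that is negative for both targets is already negative for their average $w$.

## 3 Best Responses Under General Costs

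In this section we show that the responses to a slightly perturbed direction cannot change substantially very often. Let $\sigma=\delta/\sqrt d$, and let $\xi$ be uniform on $[-\sigma,\sigma]^d$, so that $|\xi|\le\delta$.

**Definition 2 (regular direction).** A vector $w\ne0$ is *$N$-regular* if the following hold.

- All but countably many depths $\tau\in(0,h(w)]$ have a unique response $v(\tau)$.
- There are no such depths $\tau_0<\dots<\tau_N$ with $|v(\tau_j)-v(\tau_{j-1})|>\delta$ for every $j$.

An integer $N$ is a *jump bound* for $c$ if, for every $|w|\le1$, the vector $w+\xi$ is $N$-regular with probability at least $19/20$.

Fix a coordinate $i$ and numbers $p<q\le p+1$. Let $X_{i,p,q}(w)$ be the supremum of those $n$ for which there are responses at depths $\tau_0<\dots<\tau_n$ whose $i$-th coordinates alternate between $(-\infty,p]$ and $[q,\infty)$. Set it to $0$ if there are none. Its superlevel sets are projections of Borel sets, so it is Lebesgue measurable.

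We use Banach's indicatrix theorem [5]: for a continuous real function $F$ on a compact interval, $\int\#F^{-1}(s)\,ds$ equals the total variation of $F$.

**Lemma 3 (crossing lemma).** Let $w_s=w_0+se_i$, and suppose $|w_s|\le2$ for $|s|\le\sigma$. If $s$ is uniform on $[-\sigma,\sigma]$, then
$$\mathbb E\,X_{i,p,q}(w_s)\le\frac{5}{(q-p)\sigma}.$$

*Proof.* For a cost level $r\in[0,1]$ and $|t|\le\sigma$, define
$$f_r(t)=\max\{w_t\cdot v:c(v)\le r\},\qquad g_p(r)=\min_{|t|\le\sigma}\big(f_r(t)-pt\big),$$
and define $g_q$ in the same way. The value $f_r(t)$ lies in $[0,2]$ and is nondecreasing in $r$. Hence $g_p$ and $g_q$ are nondecreasing, and each grows by at most $2$. Put
$$A(r)=\frac{g_p(r)-g_q(r)}{q-p},\qquad\Lambda(r)=r+\frac{g_p(r)+g_q(r)}{q-p}.$$
The function $\Lambda$ is strictly increasing, $\Lambda(1)-\Lambda(0)\le5/(q-p)$, and $|A(r)-A(r')|\le|\Lambda(r)-\Lambda(r')|$. Therefore $A=F\circ\Lambda$ for some $1$-Lipschitz function $F$ on $[\Lambda(0),\Lambda(1)]$. This function does not depend on $s$.

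Let $v$ be a response for $w_s$, and let $r=c(v)$. Lemma 1 gives $f_r(s)=w_s\cdot v$, so
$$f_r(t)\ge f_r(s)+(t-s)v_i\qquad\text{for all }|t|\le\sigma.$$
Suppose $v_i\le p$. Then $f_r(t)-pt\ge f_r(s)-ps$ for $t\le s$, so the minimum defining $g_p(r)$ is attained at some $t\ge s$. For this $t$ we have $g_q(r)\le f_r(t)-qt=g_p(r)-(q-p)t$, and hence $A(r)\ge s$. Symmetrically, $v_i\ge q$ implies $A(r)\le s$.

Now take responses with $n$ alternations. Their costs $r_0<\dots<r_n$ are strictly increasing by Lemma 1. By the intermediate value theorem, each interval $[\Lambda(r_{j-1}),\Lambda(r_j)]$ contains a solution of $F=s$. A point lies in at most two of these intervals, so $X_{i,p,q}(w_s)\le2\,\#F^{-1}(s)$. The total variation of $F$ is at most $5/(q-p)$, and $s$ has density $1/(2\sigma)$. Banach's theorem completes the proof. ∎

**Theorem 1.** The number $N=\lceil800\,d^{5/2}Q^3\rceil$ is a jump bound for every admissible cost.

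*Proof.* By conditioning on the other coordinates of $\xi$, we may apply Lemma 3 to each $X_{i,p,q}(w+\xi)$. Almost surely these variables are finite for all $i$ and all rational $p<q\le p+1$. For each such triple, only finitely many depths can then have both a response with $v_i\le p$ and a response with $v_i\ge q$. Any two distinct responses are separated by some triple. So only countably many depths have several responses.

Let $Z$ be the sum of $X_{i,p,p+\sigma/2}(w+\xi)$ over all $i$ and all $p\in\frac\sigma2\mathbb Z$ with $[p,p+\sigma/2]\subseteq[-1,1]$. By Lemma 3,
$$\mathbb EZ\le d\cdot\frac4\sigma\cdot\frac{10}{\sigma^2}=40\,d^{5/2}Q^3.$$
Two responses more than $\delta$ apart differ by more than $\sigma$ in some coordinate, so they straddle one of these intervals. If $n$ consecutive pairs of a sequence straddle the same interval in the same coordinate, then the corresponding $X$ is at least $n$. A sequence forbidden by Definition 2 thus forces $Z\ge N$. By Markov's inequality this has probability at most $1/20$. ∎

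## 4 Unknown Costs

We now estimate the reach and the responses for a fixed $w$ with $|w|\le2$. Both procedures use a fixed number of rounds and work for any agents. We will count each of these rounds as a mistake.

**Algorithm 1: $\mathrm{Reach}(w)$, with failure probability $\beta$.** For $\lceil18Q^2\ln(2/\beta)\rceil$ rounds, deploy $\{x:w\cdot x\ge b\}$ with a fresh uniform $b\in[-2,4]$. Return $6$ times the fraction of rounds in which $w\cdot x=b$.

**Lemma 4.** With probability at least $1-\beta$, the output is within $\delta$ of $h(w)$.

*Proof.* For any agent, the depth is uniform on an interval of length $6$ containing $[0,2]$. By Lemma 1, the event $w\cdot x=b$ has conditional probability $h(w)/6$. Apply Hoeffding's inequality. ∎

**Overview of Algorithm 2.** A random threshold mixes all depths together. To separate them, we accept both sides of a slab:
$$P_{b,L}=\{x:w\cdot x\ge b\}\cup\{x:w\cdot x\le b-L\}.$$
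An agent far from the upper face leaves through the lower one, so the width $L$ controls which depths appear on the upper face. Comparing two widths isolates a short window of depths.

**Lemma 5.** There is a nondecreasing $1$-Lipschitz function $\rho$, with $\rho(0)=0$ and $\rho(5)=h(w)$, such that the following holds for each $L>0$. Apart from finitely many values of $\tau=b-w\cdot z$, an agent facing $P_{b,L}$ reports a point with $w\cdot x=b$ exactly when $0<\tau<\rho(L)$. In that case $x-z$ is a response at depth $\tau$.

*Proof.* Only agents with $0<\tau<L$ can move. Let
$$I_L=\{\tau\in(0,L):C_w(\tau)<C_{-w}(L-\tau)\}.$$
By Lemma 1, this set is empty or an interval starting at $0$, and the two costs are finite and equal for at most one $\tau$. Let $\rho(L)$ be its length. The description of the reports follows from Lemma 1.

The sets $I_L$ grow with $L$. If $\tau\in I_{L+\Delta}$ and $\tau>\Delta$, then $\tau-\Delta\in I_L$, so $\rho$ is $1$-Lipschitz. Finally $I_5=(0,h(w)]$, because $h(w)$ and $h(-w)$ are at most $2$. ∎

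**Algorithm 2: $\mathrm{List}(w,N,\varepsilon)$, where $1/\varepsilon$ is an integer.** Put $J=5/\varepsilon$, $\zeta=\delta\varepsilon/6$ and $n=2500J^2/\zeta^2$.

1. In each of $n$ rounds, draw $j\in\{0,\dots,J\}$ and $b\in[-2,4]$ uniformly. If $j=0$, reject everyone. Otherwise deploy $P_{b,j\varepsilon}$.
2. Let $\chi_0$ indicate that $0$ was drawn. For $j\ge1$, let $\chi_j$ indicate that $j$ was drawn and $w\cdot x=b$. With averages over the $n$ rounds, set $\hat\rho_0=0$, $\hat Y_0=0$ and
$$\hat z=(J+1)\operatorname{avg}(\chi_0x),\quad\hat\rho_j=6(J+1)\operatorname{avg}(\chi_j),\quad\hat Y_j=6(J+1)\operatorname{avg}(\chi_jx)-\hat\rho_j\hat z.$$
3. Start with $j=0$. While some $j'>j$ has $\hat\rho_{j'}\ge\hat\rho_j+2\varepsilon$, take the least such $j'$, form the candidate $\Pi\big((\hat Y_{j'}-\hat Y_j)/(\hat\rho_{j'}-\hat\rho_j)\big)$, and set $j=j'$.
4. Scan the candidates, keeping each one that is more than $7\delta$ from all those kept before. Stop if $2N-1$ have been kept. Return the set $\mathcal L$ consisting of these vectors and $0$.

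**Lemma 6.** Suppose $w$ is $N$-regular. With probability at least $19/20$, there is a set $D$ of depths, of measure at most $4N\varepsilon$, such that every response at a depth outside $D$ is within $10\delta$ of $\mathcal L$.

*Proof.* Write $\rho_j=\rho(j\varepsilon)$ and $Y_j=\int_0^{\rho_j}v(\tau)\,d\tau$. Condition on the past and on the current agent $z$. By Lemma 5, the variables
$$(J+1)\chi_0x,\qquad6(J+1)\chi_j,\qquad6(J+1)\chi_jx$$
have means $z$, $\rho_j$ and $\rho_jz+Y_j$. Since $\rho_j\le2$ and $|x|\le2$, their second moments are at most $J+1$, $12(J+1)$ and $48(J+1)$.

Let $\bar z$ be the average true position over the $n$ rounds. Compare the $2J+1$ empirical averages with $\bar z$, $\rho_j$ and $\rho_j\bar z+Y_j$. Martingale differences are orthogonal, so the expected sum of squared errors is at most $(60J+1)(J+1)/n\le\zeta^2/20$. With probability at least $19/20$, every error is therefore at most $\zeta$. Assume this from now on. Then
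$$|\hat Y_j-Y_j|\le\zeta+\zeta(1+\zeta)+2\zeta\le5\zeta.$$

Each candidate corresponds to a *window* $(\rho_j,\rho_{j'})$. Its length is positive and at most $2\varepsilon+2\zeta+\varepsilon\le4\varepsilon$. Up to endpoints, the windows cover $(0,h(w)]$ except for a final segment of length at most $3\varepsilon$. The mean $\mu$ of $v(\tau)$ over a window has $|\mu|\le1$, and
$$\big|\hat Y_{j'}-\hat Y_j-(\hat\rho_{j'}-\hat\rho_j)\mu\big|\le12\zeta.$$
So the candidate is within $12\zeta/(2\varepsilon)=\delta$ of $\mu$.

Discard the countably many depths with several responses. Call a window *rough* if two of its responses are more than $2\delta$ apart, and *smooth* otherwise. There are at most $N-1$ rough windows. Indeed, the first supplies two responses more than $\delta$ apart, and each later one supplies a response more than $\delta$ from the last one chosen.

The candidate of a smooth window is within $3\delta$ of all its responses. Two smooth windows whose candidates are both kept thus have responses more than $\delta$ apart, so at most $N$ of them are kept. It follows that the size limit in step 4 excludes nothing. Every response in a smooth window is then within $10\delta$ of $\mathcal L$. Let $D$ consist of the rough windows, the final segment, the endpoints and the discarded depths. ∎

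## 5 The Audited Perceptron

**Overview of Algorithm 3.** A *master* vector $w$ is updated only on true positions. Each phase seeks one true position on which $w$ has a small or negative margin. During the phase, each $k\in\mathcal L$ has an auditor that treats $x-k$ as the origin of a wrongly accepted report $x$.

The auditor's guess is harmless whenever $k$ raises the target's score at least as much as the actual move did. The target therefore ranks the auditors, in an order unknown to us. We give each auditor a *level* and feed each report to the lowest-level auditor that has something to learn from it. An auditor that has been updated too often starts afresh one level higher.

Given a jump bound $N$, set
$$B=6NQ^3,\qquad\varepsilon=\frac{\delta}{80NB},\qquad\beta=\frac1{20(B+1)}.$$

**Algorithm 3: Audited Perceptron.** Set $w=0$ and repeat the following phase.

1. Draw $\xi$ and set $\tilde w=w+\xi$. Compute $\hat h=\mathrm{Reach}(\tilde w)$ and $\mathcal L=\mathrm{List}(\tilde w,N,\varepsilon)$.
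2. For each $k\in\mathcal L$, create an auditor with vector $a_k=0$, threshold $\hat h_k=0$ and level $1$.
3. Play *audit rounds*. In each, choose uniformly among the master and the $|\mathcal L|$ auditors. The master deploys $\{x:\tilde w\cdot x\ge b\}$ with a fresh uniform $b\in[\hat h,\hat h+\delta]$. Auditor $k$ deploys $\{x:a_k\cdot x\ge\hat h_k\}$. Observe $(x,y)$.
   - **(a)** Suppose the agent was rejected. If $y\,w\cdot x\le3\delta$, update $w$ with $yx$ and end the phase. Otherwise, if some auditor has $y\,a_k\cdot x\le3\delta$, update one such auditor with $yx$.
   - **(b)** Suppose the master accepted the agent and $y=-1$. Let $S(x)=\{k:a_k\cdot(x-k)\ge-11\delta\}$. If this set is nonempty, choose $k\in S(x)$ of lowest level and update $a_k$ with $k-x$.
4. Whenever auditor $k$ is updated, check whether this was its $Q^2$-th update at its current level. If so, raise its level by one and reset $a_k=0$. In either case, recompute $\hat h_k=\mathrm{Reach}(a_k)$.
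5. Abandon the phase once it contains $B$ auditor updates or $60NB$ mistakes in audit rounds.

**Observation 2.** Suppose all reach estimates are accurate to within $\delta$. An auditor can accept $z$ only if $a_k\cdot z\ge-\delta$, and can reject it only if $a_k\cdot z\le\delta$. The master can accept $z$ only if $w\cdot z\ge-2\delta$, and can reject it only if $w\cdot z\le3\delta$. These facts follow from Observation 1 and $|\xi|\le\delta$.

In an audit round, call the agent *dangerous* if $y=-1$ and $w\cdot z\ge-3\delta$. Call it *exposed* if it is dangerous and some auditor would reject it. Both properties are determined before the learner's draw.

**Definition 3 (good phase).** A phase is *good* if none of the following failures occurs in it.

- **(F1)** The vector $\tilde w$ is not $N$-regular, the conclusion of Lemma 6 fails, or a reach estimate is off by more than $\delta$.
- **(F2)** The master is chosen when the agent is exposed.
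- **(F3)** The master is chosen when the agent is dangerous, and the depth falls in the set $D$ of Lemma 6.
- **(F4)** The number of mistakes in audit rounds reaches $60NB$.

This definition does not refer to a target classifier.

**Lemma 7.** Suppose case (b) occurs and none of (F1)–(F3) has occurred, up to and including the current report. Then some $k^\circ\in S(x)$ is within $10\delta$ of the actual move $x-z$.

*Proof.* The agent is dangerous by Observation 2. Its move is either $0$ or a response at a depth outside $D$, so it is within $10\delta$ of some $k^\circ\in\mathcal L$. The agent is not exposed, so auditor $k^\circ$ would accept it. Hence
$$a_{k^\circ}\cdot(x-k^\circ)\ge a_{k^\circ}\cdot z-10\delta\ge-11\delta.\qquad∎$$

**Lemma 8.** Conditioned on any past, a phase is good with probability at least $1/4$.

*Proof.* We bound the probability that each failure is the first to occur.

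*(F1).* There are at most $B+1$ calls to Reach. Definition 2 and Lemmas 4 and 6 give a total probability of at most $3/20$.

*(F2).* In each round with an exposed agent, mark one auditor that would reject it. Consider the first such round in which the master or the marked auditor is chosen. The two choices are equally likely, and choosing the marked auditor ends the phase through case (a). So (F2) has probability at most $1/2$.

*(F3).* Suppose the master is chosen for a dangerous agent. Unless a failure occurs, either the agent is rejected and the phase ends, or it is accepted and Lemma 7 yields an auditor update. There are thus at most $B$ such rounds up to and including the first failure. In each, the depth is uniform on an interval of length $\delta$. The total probability is at most $B\cdot4N\varepsilon/\delta=1/20$.

*(F4).* Call an audit round *eventful* if it causes an update, (F2) or (F3). There are at most $B$ eventful rounds up to and including the first failure. We claim that in every audit round begun before a failure, given the agent,
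$$\Pr[\text{mistake}]\le(|\mathcal L|+1)\Pr[\text{eventful}].$$
There are three cases.

- The agent is positive. Then every mistake causes an update in case (a), by Observation 2.
- The agent is dangerous. Then choosing the master makes the round eventful, as shown above.
- The agent is negative and not dangerous, so the master would reject it. If some auditor would accept it, choosing the master causes an update in case (a). Otherwise no mistake is possible.

Since $|\mathcal L|+1\le3N$, the expected number of audit mistakes up to and including the first failure is at most $3NB$. Markov's inequality bounds the probability that (F4) comes first by $1/20$.

The four bounds sum to $3/4$. ∎

**Lemma 9.** Let $u$ be a unit vector. A good phase in which no agent violates $u$ is never abandoned.

*Proof.* Since (F4) does not occur, it suffices to show that there are fewer than $B$ auditor updates. Define
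$$\operatorname{rank}(k)=1+\lfloor(1-u\cdot k)/\delta\rfloor\in\{1,\dots,2Q+1\}.$$
We claim that $\operatorname{level}(k)\le\operatorname{rank}(k)$ always holds. Suppose not, and let $k$ be the first auditor to break this inequality. While at level $\operatorname{rank}(k)$, it received $Q^2$ updates starting from $a_k=0$. We show that all of them were valid for $u$, which contradicts Lemma 2.

An update in case (a) uses a true position and is valid. An update in case (b) has $|k-x|\le3$ and $a_k\cdot(k-x)\le11\delta$. Let $k^\circ$ be given by Lemma 7. Since $k$ had the lowest level in $S(x)$,
$$\operatorname{rank}(k)=\operatorname{level}(k)\le\operatorname{level}(k^\circ)\le\operatorname{rank}(k^\circ).$$
This gives $u\cdot k\ge u\cdot k^\circ-\delta$. Therefore
$$u\cdot(k-x)=-u\cdot z+u\cdot(k-k^\circ)+u\cdot\big(k^\circ-(x-z)\big)\ge\gamma-\delta-10\delta,$$
and the update is valid. This proves the claim.

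Each auditor thus receives fewer than $(2Q+1)Q^2\le3Q^3$ updates. There are at most $2N$ auditors, so the total is below $B$. ∎

**Theorem 2.** Let $c$ be an admissible cost with jump bound $N$. Against any adaptive adversary and over any number of rounds, Algorithm 3 makes
$$O\big(N^8Q^{19}(Q+\mathbb E[\mathrm{OPT}])\big)$$
mistakes in expectation, where $Q=\lceil30R/\gamma\rceil$. Its running time per round is polynomial in $d$, $N$ and $Q$. In particular, with $N$ from Theorem 1, a single algorithm makes
$$O\big(d^{20}Q^{43}(Q+\mathbb E[\mathrm{OPT}])\big)$$
expected mistakes for every admissible cost.

*Proof.* A phase uses $O(Q^2\varepsilon^{-4})=O(N^8Q^{18})$ rounds in List and $O(BQ^2\log B)$ rounds in Reach. It makes at most $60NB$ other mistakes. So each phase contains $O(N^8Q^{18})$ mistakes.

Choose $u$ in hindsight to attain $\mathrm{OPT}$. Every master update uses a true position, so it is valid unless the agent violates $u$. By Lemma 2 there are fewer than $Q^2+Q\cdot\mathrm{OPT}$ master updates. By Lemma 9, a good phase ends with a master update, contains a violating agent, or is the last phase. Hence there are at most $1+Q^2+(Q+1)\mathrm{OPT}$ good phases.

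By Lemma 8, the expected number of phases is at most four times the expected number of good phases. Multiplying gives the mistake bound. The running time is immediate from the descriptions of the algorithms. ∎

An agent with $y\,u\cdot z<\gamma/2$ has hinge loss $\max\{0,1-y\,u\cdot z/\gamma\}>1/2$. Running the algorithm with $\gamma/2$ therefore gives the same form of bound with $\mathrm{OPT}$ replaced by the least total hinge loss on the unmanipulated data.

**Unknown $\gamma$.** For separable data, let $G_i=Cd^{20}2^{44i}$ be the bound of Theorem 2 for the guess $\gamma=2^{-i}$. Restart with the next guess after $2^{45}G_i$ mistakes. By Markov's inequality, a guess below the true margin is discarded with probability at most $2^{-45}$. The expected costs of these guesses decrease geometrically, so the total remains $O(d^{20}Q^{44})$.

## 6 Norm Costs and Separable Costs

The dimension enters the mistake bound only through $N$. For two broad families, $N$ can be chosen independently of $d$.

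**Corollary 1.** Let $c$ be admissible. Suppose that either

1. $c$ is a strictly increasing function of a positively homogeneous function, such as a norm; or
2. $c(v)=\sum_ic_i(v_i)$ with each $c_i$ convex.

Then $4Q^2$ is a jump bound. With this value, Algorithm 3 makes $\mathrm{poly}(R/\gamma)\cdot(1+\mathbb E[\mathrm{OPT}])$ expected mistakes in every dimension.

*Proof.* Let $\tilde w=w+\xi$. Almost surely all its coordinates are nonzero and, by the proof of Theorem 1, all but countably many depths have a unique response.

In case 1, responses scale linearly with depth. They move monotonically along a segment of length at most $1$, and so make fewer than $Q$ jumps longer than $\delta$.

In case 2, we claim that $\tilde w_iv_i(\tau)$ is nondecreasing in $\tau$ for each $i$. Let $v$ and $v'$ be the unique responses at depths $\tau<\tau'$, and suppose $\tilde w_iv'_i<\tilde w_iv_i$. Then $\tilde w_jv'_j>\tilde w_jv_j$ for some $j$. Transfer a small amount of score from coordinate $i$ to coordinate $j$ in $v$, and the same amount from $j$ to $i$ in $v'$. Both moves remain feasible, and by convexity their total cost does not increase. This contradicts uniqueness and proves the claim.

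Every coordinate of $v(\tau)$ is therefore monotone. For $\tau_0<\dots<\tau_n$ it follows that
$$\sum_j|v(\tau_j)-v(\tau_{j-1})|^2\le|v(\tau_n)-v(\tau_0)|^2\le4.$$
So there are fewer than $4Q^2$ jumps longer than $\delta$. ∎

## 7 Target Classifiers with an Offset

Suppose an agent counts as a violation when $y(u\cdot z-b^*)<\gamma$, and $\mathrm{OPT}$ is minimized over both $u$ and $b^*$. Since $|z|\le1$ and $\gamma\le1$, we may assume $|b^*|\le2$.

Map each position $z$ to $(z,1)/\sqrt2$. Give the move $(v,0)/\sqrt2$ the cost $c(v)$, and give infinite cost to every move that changes the last coordinate. The new cost is admissible, and both families of Corollary 1 are preserved. The unit vector $(u,-b^*)/\sqrt{1+(b^*)^2}$ has margin at least $\gamma/\sqrt{10}$ on all nonviolating agents. A classifier in the larger space is deployed by restricting it to the embedded copy of $\mathbb R^d$. Theorem 2 and Corollary 1 therefore hold with an offset, up to constant factors.

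## 8 Deterministic Learners, Different Costs and Ties

We now show that three features of Theorem 2 cannot be removed. The learner may deploy arbitrary closed sets. In every case $R=2$, the affordable moves form the Euclidean unit ball, and the true positions are separated by an affine hyperplane with margin $1/1700$. In particular, some halfspace classifies every agent correctly after manipulation.

Let $d\ge2$, and let $s$ be a uniformly random vector with $s_1=0$ and all other coordinates $\pm1/\sqrt{d-1}$. Put
$$o=\frac{e_1}{800}-\frac s{40},\qquad Z^-=\{z:|z|\le2,\ z_1\le-\tfrac14\}.$$
The origin is positive, while $o$ and all points of $Z^-$ are negative. The score $z_1+s\cdot z/10$ is $0$ at the origin, $-1/800$ at $o$, and at most $-1/20$ on $Z^-$. This gives the stated margin. Define
$$c_s(v)=\max\{|v+o|-|o|,\ |v|/2\}\quad\text{for }|v|\le1,$$
and $c_s(v)=\infty$ otherwise. This cost is convex, vanishes only at $0$, and is at most $1$ on the unit ball. It is therefore admissible.

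**Lemma 10.** Let $x$ be a point of $P$ nearest to $p$, with $|x-p|\ge1/10$ and $|x-p-o|\le1$. Then $x$ is a best report for an agent at $p+o$ with cost $c_s$. For $p=0$, both distance conditions hold whenever $|x|\le1$, $x_1\ge1/2$ and $s\cdot x\le1/100$.

*Proof.* We have $|o|\le1/30$, so every $x'\in P$ satisfies $|x'-p|\ge3|o|$. If such a point is affordable, it costs exactly $|x'-p|-|o|$. This proves the first claim. For the second, $|x|\ge1/2$ and
$$|x-o|^2=|x|^2-\frac{x_1}{400}+\frac{s\cdot x}{20}+|o|^2\le1-\frac1{800}+\frac1{2000}+\frac1{1600}+\frac1{640000}<1.\qquad∎$$

**Theorem 3.** Let $M=\lfloor\frac14e^{(d-1)/20000}\rfloor$.

- **(a)** Every deterministic learner can be forced to make $M$ mistakes by agents sharing one convex admissible cost.
- **(b)** If each agent has one of two convex admissible costs, every randomized learner can be forced to make $M$ mistakes with probability at least $1/2$.
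- **(c)** The conclusion of (b) also holds if all agents have the known cost that is $0$ on the unit ball and $\infty$ elsewhere. This cost satisfies (1) with a weak inequality.

*Proof.* By Hoeffding's inequality, any $M$ points of the unit ball chosen independently of $s$ all satisfy $s\cdot x\le1/100$ with probability at least $3/4$. Nearest points below are selected by a fixed rule.

(a) All agents have cost $c_s$. Given $P$, let $x$ be its point nearest to the origin.

- If $P$ is empty or $|x|>1$, send the positive agent at $0$. It is rejected.
- If $|x|\le1$ and $x_1\ge1/2$, send the negative agent at $o$ and let it report $x$.
- Otherwise, let $p=x-0.9e_1$ and let $x'$ be the point of $P$ nearest to $p$, so that $|x'-p|\le0.9$. If $|x'-p|<1/10$, send the agent at $x'\in Z^-$. If not, send the agent at $p+o\in Z^-$. In both cases $x'$ is a best report, by Lemma 10 in the second.

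Every round is a mistake, and the learner's observations do not depend on $s$. Choose $s$ so that $s\cdot x\le1/100$ whenever the second case occurs in the first $M$ rounds. By Lemma 10, those reports are best responses too.

(b) Let $\mathcal T$ be a finite set of *test agents* with Euclidean cost: the positive agent at $0$, and negative agents forming a $\frac1{10}$-net of $Z^-$. Suppose $P$ classifies all of them correctly, and let $x$ be its point nearest to the origin. Then $|x|\le1$. Moreover $x_1\ge1/2$, since otherwise a net point close to $x-0.9e_1$ could reach $x$.

Put $\pi=1/(4M|\mathcal T|)$, assuming $M\ge1$. If, given the past, some test agent would be misclassified with probability at least $\pi$, the adversary sends it. Otherwise it sends the *hidden agent*, a negative agent at $o$ with cost $c_s$.

Consider an idealized game in which the hidden agent always reports the point of $P$ nearest to the origin (or $0$ if $P$ is empty) and always counts as a mistake. This game is independent of $s$. Each round is a mistake with probability at least $\pi$. So almost surely $M$ mistakes occur, and at most $M$ hidden agents appear by then.

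The probability that one of those agents faces a classifier that errs on $\mathcal T$ is at most $M|\mathcal T|\pi=1/4$. The probability that one of them reports a point of the unit ball with $s\cdot x>1/100$ is also at most $1/4$. Outside these events, Lemma 10 shows that the real and idealized games coincide up to the $M$-th mistake. Averaging over $s$ gives a fixed $s$ with the required property.

(c) Under the stated cost, every accepted point within distance $1$ is a best report. The agents can therefore behave exactly as in (b). ∎

## 9 Conclusions and Open Problems

Large-margin linear classifiers can be learned efficiently from strategic agents, with polynomially many mistakes, under any admissible cost that the agents share. The learner needs no model of that cost. It does need randomization, and it relies on all agents having the same strictly monotone cost.

Three questions remain.

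1. Is there a bound polynomial in $R/\gamma$ alone for all admissible costs? We prove one only for the families of Corollary 1.
2. What are the correct exponents? Ours are far from the non-strategic bound $(R/\gamma)^2$, and most of the loss comes from Algorithm 2.
3. Do halfspaces suffice? Algorithm 2 deploys unions of two parallel halfspaces, and we do not know whether this is necessary.
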